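\documentclass[a4paper,12pt]{article}
\usepackage[a4paper,centering]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S}
\newcommand{\B}{\mathbb B}
\newcommand{\bo}[1]{\mathbf{#1}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\tr}{\operatorname{tr}}

\title{Discretization of convex sets with the optimal rate\\ in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bogosel introduced a family of convex polygons, described by $N$ parameters and $N$ linear inequalities, which approximates planar convex bodies with an error of order $1/N$. In every dimension $d\ge2$ we construct a family of convex polytopes which approximates all convex bodies with an error of order $N^{-2/(d-1)}$. Its vertices are given by explicit formulas, and its $N$ parameters range over a convex set defined by $O(N)$ linear matrix inequalities of size $d$. In the plane, $2N+8$ linear inequalities with at most three terms give an error of at most $32\diam(K)/N^2$. The rate is optimal, and no linear space of support or gauge functions does better than $N^{-1/(d-1)}$.
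\end{abstract}

\section{Introduction}

To optimize a functional numerically among convex sets, one replaces these sets by a family depending on finitely many parameters. Every member of the family should be convex, the admissible parameters should form a simple convex set, and every convex body should be close to some member. Since optimal convex shapes often have both corners and flat parts, the error estimate should not assume any regularity.

Bogosel \cite{Bog} constructed such a family in the plane. With $h=2\pi/N$, $\bo r_j=(\cos jh,\sin jh)$ and $\bo t_j=(-\sin jh,\cos jh)$, his class $\mathcal K_N$ consists of the polygons with vertices
\begin{equation}\label{eq:KN}
\bo A_j=p_j\bo r_j+\frac{p_{j+1}-p_{j-1}}{2\sin h}\,\bo t_j,\qquad\text{where } p_{j+1}+p_{j-1}-2p_j\cos h\ge0 .
\end{equation}
These polygons are convex, and \cite[Theorem 2.6]{Bog} states that they approximate every planar convex body in the Hausdorff distance $d_H$. The estimate in the proof is of order $\diam(K)/N$.

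Other methods expand the support function in Fourier series or spherical harmonics. Convexity is then imposed by semidefinite programming in the plane \cite{BH}, or at finitely many points, without a guarantee \cite{AB}. In $\R^d$, Rieger uses polytopes with prescribed facet normals \cite{R1}. More recently \cite{R2} he uses polytopes with $N$ prescribed vertex normals, for which $N(N-1)$ linear inequalities keep the $N$ points in convex position. We also mention isoparametric elements in $\R^3$ \cite{BKW}, Minkowski classes of polytopes \cite{HMV} and sublinear neural networks \cite{Mar}.

Polytopes with $N$ freely chosen vertices or facets achieve the error $O(N^{-2/(d-1)})$ \cite{Dud,BI}. This rate can be reached by projecting fixed points onto the body \cite{Kam}, but not by sampling the support function in fixed directions \cite{Son}. However, configurations of points in convex position do not form a convex set. We show that the optimal rate is compatible with a convex set of parameters.

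A convex body is a compact convex subset of $\R^d$, $d\ge 2$, with non-empty interior. We write $\B$ and $\Sp$ for the unit ball and sphere and $h_K$ for the support function, so that $d_H(K,L)=\max_\Sp|h_K-h_L|$. When the origin is interior to $K$, we denote by $K^\circ$ the polar body and by $\gamma_K=h_{K^\circ}$ the gauge function. The class of convex bodies with $R^{-1}\B\subset K\subset R\B$ is denoted by $\mathcal K^d(R)$. The positive constants $c,C$ depend only on $d$.

Instead of $h_K$ or $\gamma_K$ we discretize the Moreau envelope of $\gamma_K^2/2$. This function has bounded second derivatives for every $K$, and the convexity of $K$ is equivalent to a two-sided linear bound on its Hessian. The change of variables goes back to Minty and Moreau \cite{Min,Mor}. It has been used to smooth gauges \cite{PW} and to average convex functions \cite{BGLW}. To reduce the Hessian bound to finitely many points we combine a cubature formula with a positive kernel. This idea is due to Cristancho and Velasco \cite{CV} for non-negative polynomials, and we extend it to Hessians.

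Section \ref{sec:moreau} contains the construction in $\R^d$, Section \ref{sec:plane} a sparse construction in the plane, and Section \ref{sec:lower} the lower bounds. The main results are the following.
\begin{itemize}
\item In every dimension, all convex bodies are approximated within $C\diam(K)N^{-2/(d-1)}$ by explicit polytopes depending on $N$ parameters and an affine map. The constraints are $O(N)$ linear matrix inequalities of size $d$ or, alternatively, $O(N^2)$ linear inequalities. (Theorem \ref{thm:main})
\item In the plane, $N$ parameters and $2N+8$ linear inequalities with at most three terms give the error $32\diam(K)/N^2$. (Theorem \ref{thm:plane})
\item The exponent $2/(d-1)$ is optimal. The families of \cite{Bog,R1,R2}, and all linear spaces of support or gauge functions, are limited to the exponent $1/(d-1)$. (Section \ref{sec:lower})
\end{itemize}

\section{The Moreau function and its discretization}\label{sec:moreau}

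Let $q(x)=|x|^2/2$. The Moreau envelope of a proper lower semicontinuous convex function $f$ on $\R^d$ is $e_f(z)=\min_a\,(f(a)+q(z-a))$. We use two classical facts \cite{Mor}, in which $f^*$ is the Legendre transform.
\begin{itemize}
\item[(M1)] The function $e_f$ is convex and $C^1$, and $e_f+e_{f^*}=q$. Every $z$ has a unique decomposition $z=a+b$ with $b\in\partial f(a)$. It satisfies $b=\nabla e_f(z)$ and $e_f(z)=f(a)+q(b)$.
\item[(M2)] If $e:\R^d\to\R$ and $q-e$ are convex, then $e=e_f$ for exactly one such $f$, namely $f(a)=\sup_z\,(e(z)-q(z-a))$.
\end{itemize}

\subsection{Convexity constraint -- the continuous case}

Let $K$ be a convex body with the origin in its interior. Put $f_K=\gamma_K^2/2$ and $e_K=e_{f_K}$, and recall that $f_K^*=f_{K^\circ}$. We call
\[ w_K(x)=1-4e_K(x),\qquad x\in\Sp, \]
the \emph{Moreau function} of $K$. For $w\in C(\Sp)$ let $\widehat w(x)=q(x)\,w(x/|x|)$, with $\widehat w(0)=0$. Thus $\widehat w_K=q-2e_K$. We say that $w$ is \emph{admissible} if $q+\widehat w$ and $q-\widehat w$ are convex.

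\begin{lemma}\label{lem:moreau}
1. The map $K\mapsto w_K$ is a bijection from the convex bodies with the origin in their interior onto the admissible functions with $\|w\|_\infty<1$. We have $w_{K^\circ}=-w_K$, and $K\subset L$ if and only if $w_K\le w_L$.

2. We have $|\nabla\widehat w_K|<1$ on $\Sp$. The maps
\begin{equation}\label{eq:param}
\bo A(x)=\frac{x+\nabla\widehat w_K(x)}{\rho(x)},\quad
\bo A^\circ(x)=\frac{x-\nabla\widehat w_K(x)}{\rho(x)},\quad
\rho=\sqrt{1-|\nabla\widehat w_K|^2},
\end{equation}
send $\Sp$ onto $\partial K$ and $\partial K^\circ$ respectively, and $\bo A(x)\cdot\bo A^\circ(x)=1$.

3. If $K\in\mathcal K^d(R)$ and $\|w_K-w_L\|_\infty\le\varepsilon<1/(2R^2)$, then $\mu K\subset L\subset\mu^{-1}K$ with $\mu=\sqrt{1-2R^2\varepsilon}$.
\end{lemma}

\emph{Proof:} 1. By (M1), $q-\widehat w_K=2e_K$ and $q+\widehat w_K=2e_{K^\circ}$. Hence $w_K$ is admissible and $w_{K^\circ}=-w_K$. Both $f\mapsto e_f$ and its inverse in (M2) preserve order, which gives the statement on inclusions and the injectivity. The ball $r\B$ has the constant Moreau function $(r^2-1)/(r^2+1)$, so $\|w_K\|_\infty<1$.

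Conversely, let $w$ be admissible with $\|w\|_\infty<1$, and apply (M2) to $e=(q-\widehat w)/2$. The resulting convex function $f$ is positively $2$-homogeneous and lies between the functions $f_{r\B}$ of two balls. Therefore $K=\{f\le1/2\}$ is a convex body with the origin in its interior, and $f=f_K$.

2. The relation $b\in\partial f_K(a)$ means $2a\cdot b=\gamma_K(a)^2+h_K(b)^2$. Since $a\cdot b\le\gamma_K(a)h_K(b)$, it is equivalent to
\begin{equation}\label{eq:pair}
\gamma_K(a)^2=h_K(b)^2=a\cdot b .
\end{equation}
By (M1) and homogeneity, the decomposition of $2x$ is $a=x+\nabla\widehat w_K(x)$, $b=x-\nabla\widehat w_K(x)$. For $x\in\Sp$ the common value in \eqref{eq:pair} is $1-|\nabla\widehat w_K(x)|^2$, and it is positive because $a+b\ne0$. This proves everything except surjectivity. Every point of $\partial K$ or of $\partial K^\circ$ belongs to a pair $(a,b)\in\partial K\times\partial K^\circ$ with $a\cdot b=1$. By uniqueness of the decomposition, this pair is $(\bo A(x),\bo A^\circ(x))$ for $x=(a+b)/|a+b|$.

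3. For such a pair let $z=a+b$. Then $|z|\le2R$, so $|e_L(z)-e_K(z)|\le\varepsilon|z|^2/4\le R^2\varepsilon$ and
\[ f_L(a)\ge e_L(z)-q(b)\ge e_K(z)-q(b)-R^2\varepsilon=\tfrac12-R^2\varepsilon . \]
Thus $\gamma_L\ge\mu\gamma_K$, that is, $L\subset\mu^{-1}K$. The same argument for the polar bodies gives $\mu K\subset L$. \hfill$\square$

\subsection{Convexity from finitely many constraints}

Let $\Pi_n$ be the space of restrictions to $\Sp$ of polynomials of degree at most $n$. We equip $G=SO(d)$ and $\Sp$ with their invariant probability measures. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. We first record two standard facts. The second is the construction of a Jackson kernel.

\begin{lemma}\label{lem:kernel}
1. Let $x\in\Sp$ and $F:\Sp\to\R$. If $Q\mapsto F(Qx)$ agrees on $G$ with a polynomial of degree at most $n$ in the entries of $Q$, then $F\in\Pi_n$.

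2. For every $n\ge1$ there is a function $\kappa_n\ge0$ on $G$, which is a polynomial of degree at most $n$ in $\tr Q$, such that
\[ \int_G\kappa_n\,dQ=1,\qquad \sigma_n^2:=\int_G\|Q-I\|_F^2\,\kappa_n(Q)\,dQ\le Cn^{-2}. \]
\end{lemma}

\emph{Proof:} 1. These functions $F$ form a finite dimensional rotation invariant subspace of $C(\Sp)$. The spaces $\mathcal H_j$ of spherical harmonics of degree $j$ are irreducible and pairwise inequivalent real representations of $G$, so the subspace is a sum of some of them. On a great circle each $F$ is a trigonometric polynomial of degree at most $n$. Since $\operatorname{Re}(y_1+iy_2)^j\in\mathcal H_j$, only degrees $j\le n$ occur.

2. Let $D=\dim G$, $\ell=D+1$ and $m=\lfloor n/\ell\rfloor+1$. Define $\phi\in[0,\pi]$ by $d\cos\phi=\tr Q$, so that $s:=\|Q-I\|_F=2\sqrt d\sin(\phi/2)$. The function
\[ \kappa=\Big(\frac{\sin(m\phi/2)}{m\sin(\phi/2)}\Big)^{2\ell} \]
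is a polynomial of degree $\ell(m-1)\le n$ in $\cos\phi$. It satisfies $\kappa\ge c$ for $s\le1/m$, and $\kappa\le C\min\{1,(ms)^{-2\ell}\}$. The set $\{s\le t\}$ has measure at most $Ct^D$, and at least $ct^D$ if $t\le1$. Hence $\int\kappa\ge cm^{-D}$. Since $2\ell>D+2$, summation over dyadic ranges of $s$ gives $\int s^2\kappa\le Cm^{-D-2}$. Take $\kappa_n=\kappa/\int\kappa$. \hfill$\square$

From now on we fix $n\ge2$ and put $N=\dim\Pi_n$, so that $cn^{d-1}\le N\le Cn^{d-1}$. For a continuous function on $\Sp$ or on $\R^d$, define
\[ Tu(x)=\int_Gu(Qx)\,\kappa_n(Q)\,dQ . \]
The operator $T$ commutes with homogeneous extension, preserves convexity and fixes $q$. It therefore preserves admissibility. It has norm one on $C(\Sp)$. It maps $C(\Sp)$ into $\Pi_n$, by Lemma \ref{lem:kernel} and the identity $Tu(Q_0x)=\int u(Qx)\kappa_n(QQ_0^{\top})\,dQ$.

Since $\kappa_n(Q^\top)=\kappa_n(Q)$ and $Q+Q^\top-2I=-(Q-I)^\top(Q-I)$, we have
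\begin{equation}\label{eq:mean}
\Big\|\int_G(Q-I)\,\kappa_n(Q)\,dQ\Big\|\le\frac{\sigma_n^2}2 .
\end{equation}
Admissibility gives $|\widehat w_K(x')-\widehat w_K(x)-\nabla\widehat w_K(x)\cdot(x'-x)|\le q(x'-x)$. Take $x\in\Sp$ and $x'=Qx$, and integrate against $\kappa_n$. By \eqref{eq:mean} and $|\nabla\widehat w_K(x)|<1$, we get $|T\widehat w_K-\widehat w_K|\le\sigma_n^2$ on $\Sp$, that is,
\begin{equation}\label{eq:jackson}
\|Tw_K-w_K\|_\infty\le2\sigma_n^2 .
\end{equation}

Next we fix a cubature formula on $\Sp$ with nodes $Y$ and weights $\omega_y>0$, exact on $\Pi_{2n+4}$. By Carath\'eodory's theorem there is one with $\#Y\le\dim\Pi_{2n+4}+1\le CN$.

\begin{prop}\label{prop:nodes}
Let $u\in\Pi_n$ and $\alpha\in\R$, and let $U$ be a positively homogeneous extension of $u$ of any degree. If $D^2U\succeq\alpha I$ on $Y$, then $D^2(TU)\succeq\alpha I$ on $\Sp$. If $u\ge\alpha$ on $Y$, then $Tu\ge\alpha$ on $\Sp$.
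\end{prop}

\emph{Proof:} The function $U$ is a sum of homogeneous polynomials of degree at most $n$ multiplied by powers of $|x|$. Hence the entries of $H=D^2U|_\Sp$ belong to $\Pi_{n+2}$. Fix $x,v\in\Sp$, and let $G_x$ be the stabilizer of $x$ with its Haar probability measure. The matrix
\[ M(Qx)=\int_{G_x}\kappa_n(QS)\,(QSv)(QSv)^\top\,dS \]
depends only on $Qx$. It is positive semidefinite, its entries belong to $\Pi_{n+2}$ by Lemma \ref{lem:kernel}, and $\int_\Sp\tr M=1$. We differentiate under the integral, replace $Q$ by $QS$ and average over $S\in G_x$:
\begin{align*}
v^\top D^2(TU)(x)\,v&=\int_G(Qv)^\top H(Qx)(Qv)\,\kappa_n(Q)\,dQ\\
&=\int_\Sp\tr(MH)=\sum_{y\in Y}\omega_y\tr\big(M(y)H(y)\big).
\end{align*}
The last equality holds because $\tr(MH)\in\Pi_{2n+4}$. The sum is at least $\alpha\sum_y\omega_y\tr M(y)=\alpha$. In the same way $Tu(x)=\sum_y\omega_yu(y)\tr M(y)$, which gives the second claim. \hfill$\square$

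\subsection{Discrete shapes and the approximation theorem}

Fix $Z\subset\Sp$ with $\#Z\le CN$ such that every unit vector is within distance $1/n$ of $Z$. We consider two convex sets of parameters:
\begin{align*}
\mathcal C_n&=\{u\in\Pi_n:\ \pm D^2\widehat u(y)\preceq(1-n^{-2})I\ \text{ for } y\in Y\},\\
\mathcal L_n&=\{u\in\Pi_n:\ \pm z^\top D^2\widehat u(y)\,z\le1-3n^{-2}\ \text{ for } y\in Y,\ z\in Z\}.
\end{align*}
The first is defined by $O(N)$ linear matrix inequalities of size $d$, and the second by $O(N^2)$ linear inequalities. If $H$ is symmetric and $z\in Z$ is within $1/n$ of a unit eigenvector with eigenvalue $\pm\|H\|$, then $|z^\top Hz|\ge(1-2n^{-2})\|H\|$. Consequently $\mathcal L_n\subset\mathcal C_n$.

Let $u\in\mathcal C_n$ and $w=Tu$. Proposition \ref{prop:nodes}, applied to $\pm\widehat u$, gives $\|D^2\widehat w\|\le1-n^{-2}$ away from the origin. Hence $\nabla\widehat w$ is $(1-n^{-2})$-Lipschitz on $\R^d$ and $w$ is admissible. Moreover, $|w(x)|=|x^\top D^2\widehat w(x)x|<1$ on $\Sp$ by Euler's identity. By Lemma \ref{lem:moreau}, $Tu$ is the Moreau function of a convex body $K(u)$. Using its parametrization \eqref{eq:param}, we define the polytope
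\[ P(u)=\conv\{\bo A(z):z\in Z\}\subset K(u). \]

\begin{lemma}\label{lem:polytope}
For every $u\in\mathcal C_n$, the points $\bo A(z)$, $z\in Z$, are distinct vertices of $P(u)$, and the origin is interior to $P(u)$. If $K(u)\in\mathcal K^d(R)$ and $n>R$, then $(1-R^2n^{-2})K(u)\subset P(u)$.
\end{lemma}

\emph{Proof:} Let $f=f_{K(u)}$. The graph of $\partial f$ consists of the pairs $(x+\nabla\widehat w(x),x-\nabla\widehat w(x))$, $x\in\R^d$. Both components are injective in $x$, so $\partial f$ is single-valued and injective. If $\bo A(z')\cdot\bo A^\circ(z)=1$, then $\bo A^\circ(z)\in\partial f(\bo A(z'))$ by \eqref{eq:pair}. This forces $\bo A(z')=\bo A(z)$ and $\bo A^\circ(z')=\bo A^\circ(z)$, hence $z'=z$. So $\bo A(z')\cdot\bo A^\circ(z)<1$ for $z'\ne z$, which proves the claim about vertices.

Given $x\in\Sp$, choose $z\in Z$ with $|x-z|\le1/n$. Let $2x=a+b$ and $2z=a'+b'$ be the decompositions in (M1), and put $\rho=\rho(x)$, $\rho'=\rho(z)$. We have
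\[ (a-a')\cdot(b-b')=|x-z|^2-|\nabla\widehat w(x)-\nabla\widehat w(z)|^2\le n^{-2}. \]
The left side equals $\rho^2+\rho'^2-a\cdot b'-a'\cdot b$. Since $a\cdot b'\le\rho\rho'$, it is at least $\rho\rho'-a'\cdot b$. Therefore
\[ h_{P(u)}(\bo A^\circ(x))\ge\bo A(z)\cdot\bo A^\circ(x)\ge1-\frac1{n^2\rho\rho'} . \]
The right side is positive, because $\rho^2,\rho'^2\ge1-(1-n^{-2})^2>n^{-2}$. If $K(u)\in\mathcal K^d(R)$, then $2=|a+b|\le2R\rho$ and likewise $2\le 2R\rho'$, so the right side is at least $1-R^2n^{-2}$. The points $\bo A^\circ(x)$ cover $\{h_{K(u)}=1\}$, and both remaining claims follow. \hfill$\square$

Let $\mathcal P_n$ be the class of images of the polytopes $P(u)$, $u\in\mathcal C_n$, under invertible affine maps.

\begin{thm}\label{thm:main}
1. Let $K\in\mathcal K^d(R)$. Then $u_K=(1-3n^{-2})Tw_K$ belongs to $\mathcal L_n\subset\mathcal C_n$ and depends continuously on $K$. If $n\ge CR$, then
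\[ (1-CR^2n^{-2})K\subset P(u_K)\subset K(u_K)\subset(1+CR^2n^{-2})K . \]

2. For every convex body $K\subset\R^d$ and every $n\ge2$ there is $P\in\mathcal P_n$, with parameter in $\mathcal L_n$, such that
\[ d_H(K,P)\le C\diam(K)\,N^{-2/(d-1)} . \]
\end{thm}

\emph{Proof:} 1. The function $Tw_K$ belongs to $\Pi_n$ and is admissible. So the Hessian of its extension has norm at most one, and $u_K\in\mathcal L_n$. If $\mu K\subset L\subset\mu^{-1}K$ with $0<\mu\le1$, then $\mu^2e_K\le e_L\le\mu^{-2}e_K$, which gives the continuity. By \eqref{eq:jackson},
\[ \|w_{K(u_K)}-w_K\|_\infty\le3n^{-2}+\|T^2w_K-w_K\|_\infty\le3n^{-2}+4\sigma_n^2\le Cn^{-2}. \]
For $n\ge CR$, Lemma \ref{lem:moreau} gives $\mu K\subset K(u_K)\subset\mu^{-1}K$ with $\mu\ge\max\{\frac12,1-CR^2n^{-2}\}$. In particular $K(u_K)\in\mathcal K^d(2R)$, and Lemma \ref{lem:polytope} gives the remaining inclusion.

2. By John's theorem, $K=\Phi(K')$ for an affine map $\Phi$ and some $K'\in\mathcal K^d(\sqrt d)$. Let $P=\Phi(P(u_{K'}))$ and $x_0=\Phi(0)\in K$. For $n\ge C$, the first part yields
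\begin{equation}\label{eq:sandwich}
(1-Cn^{-2})(K-x_0)\subset P-x_0\subset(1+Cn^{-2})(K-x_0),
\end{equation}
so $d_H(K,P)\le Cn^{-2}\diam(K)$. For the finitely many smaller $n$, take a small copy of $P(0)$ inside $K$ and enlarge $C$. \hfill$\square$

As an application, consider the functional $J_k(K)=\lambda_k(K)|K|^{2/d}$, where $\lambda_k$ is the $k$-th Dirichlet eigenvalue. Its minimization among planar convex sets is studied numerically in \cite{Bog}.

\begin{cor}
Let $J_k^*$ be the infimum of $J_k$ over all convex bodies. For $n\ge C$ and all $k\geq 1$,
\[ J_k^*\le\inf_{\mathcal P_n}J_k\le\big(1+CN^{-2/(d-1)}\big)J_k^* . \]
\end{cor}

\emph{Proof:} The first inequality holds because the discrete shapes are convex bodies. By monotonicity and scaling of $\lambda_k$ and of the volume, \eqref{eq:sandwich} implies $J_k(P)\le(1+Cn^{-2})^2(1-Cn^{-2})^{-2}J_k(K)$. \hfill$\square$

\subsection{Polarity, inclusion and width}

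By Lemma \ref{lem:moreau} we have $K(u)^\circ=K(-u)$, so one set of parameters describes a body and its exact polar. If $D_1,D_2$ are convex bodies with the origin in their interior, the constraint $D_1\subset K(u)\subset D_2$ is the linear condition $w_{D_1}\le Tu\le w_{D_2}$. Width constraints are not linear in $w_K$. For them, Proposition \ref{prop:nodes} can be applied to the support function.

\begin{prop}\label{prop:width}
Let $0\le\alpha\le\beta\le\infty$. Suppose that $u\in\Pi_n$ and its $1$-homogeneous extension $U$ satisfy
\[ D^2U(y)\succeq0,\qquad\alpha\le u(y)+u(-y)\le\beta\qquad(y\in Y). \]
Then $Tu$ is the support function of a compact convex set $L(u)$ whose widths all lie in $[\alpha,\beta]$. If a convex body $K\subset R\B$ has all its widths in $[\alpha,\beta]$, then $u=Th_K$ satisfies these constraints and $d_H(K,L(u))\le CR/n$. If $K$ has constant width, then $d_H(K,L(u))\le CR/n^2$.
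\end{prop}

\emph{Proof:} The first statement follows from Proposition \ref{prop:nodes}, since $T$ commutes with $x\mapsto-x$. The function $Th_K$ is an average of support functions of rotations of $K$, so it satisfies the constraints. We have $d_H(K,L(u))\le2\|Th_K-h_K\|_\infty\le2R\sigma_n$, because $h_K$ is $R$-Lipschitz.

Suppose that $K$ has constant width $\omega\le2R$. Given $x\in\Sp$, let $\xi\in K$ satisfy $\xi\cdot x=h_K(x)$. Since $\diam(K)=\omega$, the opposite support point is $\xi-\omega x$, and $K$ lies in the ball of radius $\omega$ about it. Hence $0\le h_K(x')-\xi\cdot x'\le\omega\,q(x'-x)$ for $x'\in\Sp$. With \eqref{eq:mean} this gives $\|Th_K-h_K\|_\infty\le(\omega+R)\sigma_n^2/2$. \hfill$\square$

\section{Alternative discretization: three-term constraints in the plane}\label{sec:plane}

In the plane the optimal rate can be obtained with constraints as simple as those in \eqref{eq:KN}. We cut the boundary into four arcs and apply Minty's change of variables to each of them.

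Let $\mathcal F$ be the set of convex $1$-Lipschitz functions on $[-1,1]$ which vanish at $\pm1$. Let $\mathcal W$ be the set of $w\in C^1([-1,1])$ such that $w'$ is $1$-Lipschitz and $w=w'=0$ at $\pm1$.

\begin{lemma}\label{lem:arc}
For $w\in\mathcal W$ the curve
\begin{equation}\label{eq:arc}
t(\tau)=\tau+w',\qquad y(\tau)=\tfrac12\big(\tau^2-1-w'^2\big)+\tau w'-2w,\qquad \tau\in[-1,1],
\end{equation}
traces the graph of a function $f_w\in\mathcal F$. Every $f\in\mathcal F$ arises in this way, and $\|f_w-f_{\tilde w}\|_\infty\le2\|w-\tilde w\|_\infty$.
\end{lemma}

\emph{Proof:} Both $t$ and $s=\tau-w'$ are non-decreasing from $-1$ to $1$. Moreover $y'=st'$ almost everywhere and $y(\pm1)=0$. This proves the first claim.

Given $f\in\mathcal F$, complete the graph of $f'$ by vertical segments to a monotone curve $(t,s)$ from $(-1,-1)$ to $(1,1)$, and parametrize it by $\tau=(t+s)/2$. Then $v=(t-s)/2$ is $1$-Lipschitz and vanishes at $\pm1$. Let $w(\tau)=\int_{-1}^\tau v$. The Lipschitz functions $y(\tau)$ and $f(t(\tau))$ vanish at $-1$ and have derivative $st'$, so they coincide. At $\tau=1$ this gives $w(1)=0$. Thus $w\in\mathcal W$ and $f=f_w$.

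Finally, for $t_0\in[-1,1]$,
\[ f_w(t_0)=\max_{|\tau|\le1}\big(\tau^2-\tfrac12-2w(\tau)-\tfrac12(2\tau-t_0)^2\big). \]
Indeed, the expression has derivative $2(t_0-t(\tau))$, and it equals $y(\tau)$ when $t(\tau)=t_0$. The last claim follows. \hfill$\square$

Let $m\ge3$, $N=4m$, $\delta=2/m$ and $\tau_j=-1+j\delta$. The $N$ variables are $p_k$, $\ell_k$ and $w^k_2,\dots,w^k_{m-1}$, with $k\in\mathbb Z/4\mathbb Z$. We set $w_0^k=w_1^k=w_m^k=w_{m+1}^k=0$ and impose the $2N+8$ linear inequalities
\begin{equation}\label{eq:three}
-p_{k-1}\le\ell_k\le p_{k+1},\qquad|w^k_{j+1}-2w^k_j+w^k_{j-1}|\le\delta^2\quad(1\le j\le m).
\end{equation}
With $\bo n_k=(\cos\frac{k\pi}2,\sin\frac{k\pi}2)$, the points $\bo Y_k=p_k\bo n_k+p_{k+1}\bo n_{k+1}$ are the corners of a rectangle, and $\bo X_k=p_k\bo n_k+\ell_k\bo n_{k+1}$ lies on its $k$-th side. The affine map
\[ F_k(t,y)=\frac{1-t+y}2\,\bo X_k+\frac{1+t+y}2\,\bo X_{k+1}-y\,\bo Y_k \]
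sends $(-1,0),(0,-1),(1,0)$ to $\bo X_k,\bo Y_k,\bo X_{k+1}$. For $0\le j\le m-1$ put $v_j^k=(w^k_{j+1}-w^k_j)/\delta$ and
\[ \bo A_{km+j}=F_k\Big(\tau_j+v^k_j,\ \tfrac12\big(\tau_j^2-1-(v_j^k)^2\big)+\tau_jv^k_j-w^k_j-w^k_{j+1}\Big). \]
Denote by $\mathcal M_N$ the class of polygons $\bo A_0\dots\bo A_{N-1}$ whose parameters satisfy \eqref{eq:three}. As in $\mathcal K_N$, vertices may coincide and a polygon may reduce to a segment or a point.

\begin{thm}\label{thm:plane}
All polygons in $\mathcal M_N$ are convex. For every convex body $K\subset\R^2$ there is $P\in\mathcal M_N$ such that
\[ d_H(K,P)\le\frac{32\diam(K)}{N^2}. \]
\end{thm}

\emph{Proof:} To a sequence $\bo w=(w_j)_{j=0}^{m+1}$ associate the $C^1$ quadratic spline given, for $1\le j\le m$ and $\theta\in[0,1]$, by
\begin{equation}\label{eq:spline}
S\bo w(\tau_{j-1}+\theta\delta)=\tfrac12(1-\theta)^2w_{j-1}+\big(\tfrac12+\theta-\theta^2\big)w_j+\tfrac12\theta^2w_{j+1}.
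\end{equation}
At $\tau_j$ its value is $(w_j+w_{j+1})/2$ and its derivative is $(w_{j+1}-w_j)/\delta$. Its second derivative on $(\tau_{j-1},\tau_j)$ is $(w_{j+1}-2w_j+w_{j-1})/\delta^2$. Hence \eqref{eq:three} gives $S\bo w^k\in\mathcal W$, and $\bo A_{km+j}$ is the image under $F_k$ of the point of parameter $\tau_j$ on the corresponding curve \eqref{eq:arc}.

The successive chords of this curve are non-negative multiples of vectors $(1,s)$, with $s\in[-1,1]$ non-decreasing. The linear part of $F_k$ sends $(1,s)$ to
\[ \frac{1-s}2(p_{k+1}-\ell_k)\,\bo n_{k+1}+\frac{1+s}2(p_k+\ell_{k+1})\,\bo n_{k+2}. \]
By \eqref{eq:three}, the non-zero edges of the $k$-th arc turn monotonically between the directions $\bo n_{k+1}$ and $\bo n_{k+2}$. The closed polygon thus makes a single monotone turn, and is convex.

Now let $K$ be a convex body. Take $p_k=h_K(\bo n_k)$ and choose $\ell_k$ so that $\bo X_k\in K$. The first inequalities in \eqref{eq:three} hold. The arc of $\partial K$ from $\bo X_k$ to $\bo X_{k+1}$ lies in the triangle $\bo X_k\bo Y_k\bo X_{k+1}$, so it is the image under $F_k$ of the graph of some $f\in\mathcal F$. (If the triangle is degenerate, take $f=0$.) Write $f=f_w$ with $w\in\mathcal W$, and note that $|w|\le1/2$.

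Extend $w$ by even reflection about $\pm1$, which keeps $w'$ $1$-Lipschitz. Let $\xi_j=\tau_j-\delta/2$ and $z_j=w(\xi_j)$ for $0\le j\le m+1$. The second differences of $\bo z$ are bounded in absolute value by $\delta^2$. The weights in \eqref{eq:spline}, placed at $\xi_{j-1},\xi_j,\xi_{j+1}$, form a probability measure with mean $\tau_{j-1}+\theta\delta$ and variance $\delta^2/4$. Taylor's formula gives $|S\bo z-w|\le\delta^2/8$.

It remains to correct the end values $\alpha=z_0=z_1$ and $\beta=z_m=z_{m+1}$, which satisfy $|\alpha|,|\beta|\le\delta^2/8$. Let
\[ \psi_j=\frac12+\frac{\sin(\pi\xi_j/2)}{2\cos(\pi\delta/4)},\qquad
w^k_j=\frac{z_j-\alpha(1-\psi_j)-\beta\psi_j}{1+3\delta^2/8}. \]
We have $0\le\psi_j\le1$, $\psi_0=\psi_1=0$ and $\psi_m=\psi_{m+1}=1$. The second differences of $\psi$ are bounded by $\pi^2\delta^2/(8\cos\frac\pi6)\le\frac32\delta^2$. As $|\alpha-\beta|\le\delta^2/4$, the sequence $\bo w^k$ has the required zero end values and satisfies \eqref{eq:three}. Moreover,
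\[ |S\bo w^k-w|\le\frac{\delta^2}8+\frac{\delta^2}8+\frac{3\delta^2}8\cdot\frac12=\frac{7\delta^2}{16}. \]
By Lemma \ref{lem:arc}, the function $g=f_{S\bo w^k}$ satisfies $|g-f|\le7\delta^2/8$.

Between two consecutive vertices $g$ is quadratic, and the increments of the abscissa and of the slope satisfy $\Delta t+\Delta s=2\delta$. So $g$ differs from its chord by at most $\Delta t\,\Delta s/8\le\delta^2/8$. The polygonal line is therefore at vertical distance at most $\delta^2$ from the graph of $f$. Since the triangle has a right angle at $\bo Y_k$,
\[ |\partial_yF_k|=\big|\tfrac12(\bo X_k+\bo X_{k+1})-\bo Y_k\big|=\tfrac12|\bo X_{k+1}-\bo X_k|\le\tfrac12\diam(K). \]
The two boundaries, and hence their convex hulls, are within Hausdorff distance $\delta^2\diam(K)/2=32\diam(K)/N^2$. \hfill$\square$

\section{Lower bounds}\label{sec:lower}

The order in Theorem \ref{thm:plane} is optimal, since an $N$-gon is at distance at least $c/N^2$ from the unit disk. The order in Theorem \ref{thm:main} is optimal even if the discrete shapes need not be polytopes. This follows from the argument of DeVore, Howard and Micchelli \cite{DHM}.

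\begin{prop}\label{prop:borsuk}
Let $N\geq 1$, let $E:\mathcal K^d(2)\to\R^N$ be continuous, and let $D$ be any map from $\R^N$ to convex bodies. Then $d_H(K,D(E(K)))\ge cN^{-2/(d-1)}$ for some $K\in\mathcal K^d(2)$.
\end{prop}

\emph{Proof:} Let $\ell$ be the least integer with $\dim\Pi_\ell>N$, and let $\eta=1/(2+2\ell^2)\ge cN^{-2/(d-1)}$. Let $u\in\Pi_\ell$ with $\|u\|_\infty=\eta$. By Bernstein's inequality, $p=1+u$ satisfies $p+p''>0$ on every great circle. It is therefore the support function of some $K_u\in\mathcal K^d(2)$. By the Borsuk--Ulam theorem, $E(K_u)=E(K_{-u})$ for some such $u$, whereas $d_H(K_u,K_{-u})=2\eta$. \hfill$\square$

We next check that the families of \cite{Bog,R1,R2} cannot reach this order, whatever parameters are chosen. For facet normals the bound is close to that of Sonnevend \cite{Son}.

\begin{prop}\label{prop:old}
1. For $N\ge6$ there is a square $K$ of side $2$ such that $d_H(K,P)\ge\frac15\tan(\pi/N)$ for all $P\in\mathcal K_N$.

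2. Fix $a_1,\dots,a_N\in\Sp$. Consider either the polytopes $\bigcap_i\{x:a_i\cdot x\le b_i\}$, or the polytopes $\conv\{x_1,\dots,x_N\}$ with $a_i\cdot x_j\le a_i\cdot x_i$ for all $i,j$. In each case some $K\in\mathcal K^d(2)$ is at distance at least $cN^{-1/(d-1)}$ from all of them.
\end{prop}

\emph{Proof:} In both parts let $\varepsilon=d_H(K,P)$.

1. Let $K$ be centered at the origin, with a side normal to $v=(\cos\frac h2,\sin\frac h2)$. Under \eqref{eq:KN}, the lines $x\cdot\bo r_j=p_j$ bound a convex polygon whose $j$-th side has length $(p_{j+1}+p_{j-1}-2p_j\cos h)/\sin h$ and midpoint $\bo A_j$. Hence $p_j=h_P(\bo r_j)$ and $|p_j-h_K(\bo r_j)|\le\varepsilon$. We have
\[ 1+\varepsilon\ge\bo A_0\cdot v=p_0\cos\frac h2+\frac{p_1-p_{-1}}{4\cos(h/2)}. \]
At an angle $\phi\in[0,\pi/2]$ from $v$, the value of $h_K$ is $\cos\phi+\sin\phi$. If each $p_j$ is replaced by $h_K(\bo r_j)$, the right side changes by at most $\frac32\varepsilon$ and becomes $1+\frac12\tan\frac h2$. The claim follows.

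2. By a volume argument we may choose coordinates in which every $a_i$ makes an angle at least $\delta=cN^{-1/(d-1)}\le1$ with $e_d$. Let $\eta=\frac12\sin\delta$, $p=(1+\eta)e_d$, and let $K_0=\{(x',x_d):|x'|\le1,\ |x_d|\le1\}$. At an angle $\phi$ from $e_d$ we have $h_{K_0}=\sin\phi+|\cos\phi|$. Hence $h_{K_0}(a_i)\ge a_i\cdot p+\eta$ for all $i$.

For the first family take $K=K_0$. If $\varepsilon<1$, then $P$ contains $(1-\varepsilon)K_0$, and therefore contains $(1-\varepsilon)p$. Thus $(1-\varepsilon)(1+\eta)\le1+\varepsilon$, and $\varepsilon\ge\eta/4$.

For the second family take $K=\conv(K_0\cup\{p\})$. Some $x_i$ satisfies $x_i\cdot e_d\ge1+\eta-\varepsilon$. It also satisfies $a_i\cdot x_i\ge h_{K_0}(a_i)-\varepsilon$, and it is within $\varepsilon$ of a point $(1-\theta)p+\theta x$ with $x\in K_0$ and $\theta\in[0,1]$. These facts give $\theta\eta\le2\varepsilon$ and $(1-\theta)\eta\le2\varepsilon$, so $\varepsilon\ge\eta/4$. \hfill$\square$

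Finally, no choice of basis functions for $h_K$ or $\gamma_K$ removes this limitation. Lower bounds of this kind for convex functions of one variable are studied in \cite{KL}.

\begin{thm}\label{thm:linear}
Let $V\subset C(\Sp)$ be a linear space of dimension $N\geq 1$. There is a polytope $K\in\mathcal K^d(5\sqrt d)$ such that
\[ d_H(K,L)\ge cN^{-1/(d-1)} \]
for every convex body $L$ with $h_L\in V$. The same statement holds with $\gamma_L$ in place of $h_L$.
\end{thm}

\emph{Proof:} Let $m=d-1$. We evaluate support functions at the points $(t,y,1)$ with $t\in[-2,3]$ and $y\in[0,1]^{m-1}$. The variable $y$ is absent if $d=2$. For $\nu=(\nu_0,\nu')\in[0,1/m]^m$, let $K_\nu$ be the Minkowski sum of $\conv\{\pm e_1,\dots,\pm e_m,\pm3e_d\}$ and the segment with endpoints $\pm(1,-\nu',-\nu_0)$. Then $K_\nu\in\mathcal K^d(5\sqrt d)$ and
\[ f_\nu(t,y):=h_{K_\nu}(t,y,1)-3=|t-\nu_0-\nu'\cdot y| . \]
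Suppose that each $K_\nu$ is within $\varepsilon_0$ of a body $L_\nu$ with $h_{L_\nu}\in V$. The convex functions $g_\nu(t,y)=h_{L_\nu}(t,y,1)-3$ span a space of dimension at most $N+1$, and $|g_\nu-f_\nu|\le\varepsilon:=C\varepsilon_0$.

Define $\delta<1$ by $(2\pi m\delta)^{-m}=2(N+1)$. For $t\in[-1,2]$ put
\[ \Delta g(t,y)=g(t+\delta,y)-2g(t,y)+g(t-\delta,y). \]
Then $\Delta f_\nu=2(\delta-f_\nu)_+$, and $\Delta g_\nu\ge0$ by convexity. Fix $y$ and let $r=\Delta(g_\nu-f_\nu)$. We have $|r|\le4\varepsilon$, and $r\ge0$ outside an interval of length $2\delta$. By telescoping, $\int_{-1}^2r\,dt\le4\varepsilon\delta$. Hence $\int_{-1}^2|r|\,dt\le20\varepsilon\delta$, and
\begin{equation}\label{eq:L2}
\int_{-1}^2r^2\,dt\le80\,\varepsilon^2\delta .
\end{equation}

On the unit cube $\Omega=[1,2]\times[0,1]^{m-1}$ define
\[ \Lambda g(s,\zeta)=\frac{s^2}{8\delta^2\sin^2(s/2)}\int_{-1}^2\Delta g(t,\zeta/s)\,e^{ist/\delta}\,dt . \]
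The Fourier transform of the hat function gives $\Lambda f_\nu(s,\zeta)=e^{i(s\nu_0+\zeta\cdot\nu')/\delta}$. The factor before the integral is at most $\delta^{-2}$. So the substitution $\zeta=sy$, Plancherel's identity in $t$ and \eqref{eq:L2} give
\[ \|\Lambda g_\nu-\Lambda f_\nu\|_{L^2(\Omega)}^2\le\delta^{-4}\cdot2^{m-1}\cdot2\pi\delta\cdot80\,\varepsilon^2\delta=C\varepsilon^2/\delta^2 . \]
Now restrict $\nu$ to $2\pi\delta\,\mathbb Z^m\cap[0,1/m]^m$. This leaves $M\ge2(N+1)$ functions $\Lambda f_\nu$, which are orthonormal in $L^2(\Omega)$. The sum of their squared distances to a subspace of dimension at most $N+1$ is at least $M-N-1\ge M/2$. Applied to the span of the $\Lambda g_\nu$, this gives $\varepsilon\ge c\delta$, and the first statement follows.

For gauge functions take the polar $K'$ of the polytope just found. Since $\gamma_L=h_{L^\circ}$, we have $\|\gamma_L-\gamma_{K'}\|_\infty\ge cN^{-1/(d-1)}$ whenever $\gamma_L\in V$. Let $R=5\sqrt d$. If $\eta=d_H(K',L)\le1/(2R)$, then $(1-R\eta)K'\subset L\subset(1+R\eta)K'$, so $\|\gamma_L-\gamma_{K'}\|_\infty\le2R^2\eta$. This gives the second statement. \hfill$\square$

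By Proposition \ref{prop:width}, the order in Theorem \ref{thm:linear} is attained by $V=\Pi_n$.

\section{Conclusions}

The approximation theorem of \cite{Bog} has an analogue in every dimension with the optimal rate $N^{-2/(d-1)}$, exact convexity and a convex set of parameters. A change of variables is needed to obtain it, because linear discretizations of the support or gauge function reach at best half of this exponent.

In the plane the new constraints remain linear and have at most three terms. In higher dimensions they are not sparse, and their number is $O(N)$ only when they are written as matrix inequalities. Inclusion and polarity are linear in the Moreau function, while width constraints are not. Under width constraints we obtain the rate $N^{-2/(d-1)}$ for bodies of constant width, and $N^{-1/(d-1)}$ in general. The schemes have not been tested numerically here.

\end{document}
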